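# Exact cautious label ranking with label-wise decomposition in output-quasi-polynomial time

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider label ranking when the rank of each label is described by its own rational polytope of probabilities and the loss is a sum over labels. Destercke, Masson and Poss gave a polynomial outer approximation of the set of non-dominated rankings, and proved that the partial order it predicts is exact when costs are precise. We compute this set, its partial order and the possible ranks of each label exactly, for all such polytopes. With $k$ labels and $N$ non-dominated rankings, where rankings of always equal cost are counted once, the time is $k^{3\log_2N}$ times a polynomial in $N$ and the input size. Precise costs give $N=1$. We also show that, already for Spearman's footrule and probability intervals, output-polynomial time is impossible unless FPT = W[1]. The quasi-polynomial form of our bound is essentially optimal unless graphs of size $n$ can be tested for 3-colourability in time $2^{O(n^{1-\gamma})}$ for some $\gamma>0$.

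**Keywords.** Label ranking, imprecise probabilities, assignment problem, output-sensitive enumeration

## 1. Introduction

Label ranking is a structured prediction task whose output is a total order on $k$ labels. As there are $k!$ such orders, the task is usually split into smaller ones, for instance by learning a separate model of the rank of each label [4]. When data are scarce, it is also natural to abstain on doubtful comparisons and to predict a partial order [5].

Destercke, Masson and Poss [6] combined these ideas. They describe each rank by a set of probabilities, which leads to an assignment problem with uncertain costs. The ideal prediction is the set of non-dominated rankings. Their main result is a polynomial sufficient condition for one label to precede another throughout this set, which they prove necessary when costs are precise. They do not compute the set itself, and they leave open how to find the ranks that a label can take in it. Later methods produce other cautious predictions, through constraint satisfaction on label-wise rank sets [3] or through imprecise parametric models [1].

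Related questions arise in optimisation with interval costs. Deciding whether an edge belongs to a possibly optimal assignment is NP-complete, see [9]. Possibly optimal solutions can be listed by pivoting for linear programs [14], and by a labelling algorithm for shortest paths [12]. For assignments, we know of no earlier method whose running time is polynomial or quasi-polynomial in the input and output sizes, the standard used in multi-objective optimisation [2]. Local exploration does not give such a bound directly, since a vertex of the assignment polytope has exponentially many neighbours.

In this paper, we replace the approximation of [6] by an exact algorithm, under the same assumptions of label-wise polytopes and a label-wise loss. It is quasi-polynomial in the input size and the number of non-dominated rankings, and polynomial when this number is bounded, even if every label is imprecise. We then show, under the complexity assumptions given in the abstract, that the quasi-polynomial dependence is necessary. This remains so if one only asks for a small fraction of the valid comparisons.

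Section 2 fixes the notation and Section 3 studies the cost sets. Section 4 gives the algorithm and the main result, Proposition 5. Section 5 gives the lower bounds. Proofs are in the appendices.

## 2. Problem setting

Labels and ranks are both indexed by $K=\{1,\dots,k\}$. A ranking is a permutation $y$ of $K$, where $y(i)$ is the rank of label $i$. We also view $y$ as the set of pairs $(i,y(i))$.

Each label has a non-empty polytope $\mathcal P_i$ of probability vectors on $K$, given by rational linear inequalities. If these only bound the individual probabilities, we speak of *probability intervals*. We are also given a rational loss $D$ on $K\times K$, such as the footrule $D_1(j,\ell)=|j-\ell|$. Let $L\ge k$ be the bit size of these data. The possible cost rows of label $i$ form the set

$$\mathcal C_i=\Big\{c_i\in\mathbb R^k \;\Big|\; c_{ij}=\sum_{\ell\in K}D(j,\ell)p_{i\ell}\text{ for all }j,\ \ p_i\in\mathcal P_i\Big\}.$$

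Put $\mathcal C=\times_i\,\mathcal C_i$ and $c(y)=\sum_i c_{i,y(i)}$.

A ranking $x$ *dominates* $y$ if $c(x)<c(y)$ for all $c\in\mathcal C$. The non-dominated rankings are called *maximal* [15], and they form the set $\mathcal Y$. We want to compute $\mathcal Y$ and its two summaries

$$\mathcal I=\{(i_1,i_2)\mid y(i_1)<y(i_2)\text{ for all }y\in\mathcal Y\},\qquad \mathcal R_i=\{y(i)\mid y\in\mathcal Y\}.$$

Two rankings are *equivalent* if their costs agree for every $c\in\mathcal C$. Let $N\le|\mathcal Y|$ be the number of equivalence classes in $\mathcal Y$. Precise costs give $N=1$, however many optimal rankings there are.

We will also use a finer parameter. Let $r$ be the largest integer such that some ranking admits $r$ cyclic exchanges of ranks, on disjoint sets of labels, whose $2^r$ combinations are maximal and pairwise inequivalent. Then $r\le\log_2N$.

## 3. From probability sets to cost sets

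A maximal ranking need not be optimal for any $c\in\mathcal C$. We remove this difficulty by enlarging $\mathcal C$ without changing dominance. Linear programming gives the numbers

$$h_i(a,b)=\max_{c_i\in\mathcal C_i}(c_{ib}-c_{ia}).$$

Define $\mathcal B=\times_i\,\mathcal B_i$, where

$$\mathcal B_i=\{c_i\in\mathbb R^k\mid c_{i1}=0,\ \ c_{ib}-c_{ia}\le h_i(a,b)\text{ for all }a,b\}.$$

Write $a\sim_i b$ if $c_{ib}-c_{ia}$ is constant on $\mathcal C_i$, that is, if $h_i(a,b)+h_i(b,a)=0$. This is an equivalence relation. Set

$$\Delta(x,y)=\{i\mid x(i)\not\sim_i y(i)\},$$

and say that $x$ and $y$ have the same *type* if $\Delta(x,y)=\emptyset$.

The next result adapts to our setting the extreme scenarios that are classical for interval costs [9, 12], and that have also been used with belief functions [16]. It is proved in Appendix A.

**Proposition 1.**

1. *For each label $i$ and rank $a$, one row of $\mathcal B_i$ minimises all the differences $c_{ib}-c_{ia}$ simultaneously. Up to an additive constant, it is $b\mapsto-h_i(b,a)$. We call it the worst row for $a$.*
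2. *A ranking is maximal if and only if it is optimal for some $c\in\mathcal B$.*
3. *On $\mathcal B$, the difference $c(y)-c(x)$ depends only on the rows indexed by $\Delta(x,y)$.*
4. *Equivalent rankings have the same type. If $x\in\mathcal Y$, then for every $c\in\mathcal B$ the class of $x$ is exactly the set of cheapest rankings of its type.*

To build examples, it is convenient to prescribe costs directly. The following result, proved in Appendix B, allows this.

**Proposition 2.** *Suppose that row $i$ is a fixed rational vector, plus a parameter $\theta_i$ on an initial or final segment of $K$. Let the $\theta_i$ range independently over closed bounded rational intervals. One can compute in polynomial time probability intervals that, under $D_1$, give the same cost differences between rankings, up to a common positive factor.*

We recall the polynomial rule of [6, Propositions 3 and 5, Algorithm 2]. Some maximal rankings are chosen as filters. For labels $i_1,i_2$, a pair of ranks $j_1<j_2$ is retained if each filter fails to dominate some ranking that puts these labels at these ranks, in either order. The pair $(i_1,i_2)$ is put in the prediction $\mathcal I^w\subseteq\mathcal I$ if

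$$\max_{c\in\mathcal C}\,(c_{i_1j_1}+c_{i_2j_2}-c_{i_1j_2}-c_{i_2j_1})<0 \tag{1}$$

for all retained pairs. This rule can lose all the information as soon as $N=2$.

**Example 1.** Let $k\ge5$. Take $c_{ii}=-1$ for all $i$, $c_{21}=\theta\in[-k,k]$, and all other entries zero. Proposition 2 applies to these costs. The identity $e$ dominates every other ranking with $y(2)\ne1$. The transposition $\tau$ of 1 and 2 dominates every other ranking with $y(2)=1$. Each of the two is optimal for some $\theta$, so $\mathcal Y=\{e,\tau\}$ and $|\mathcal I|=\binom k2-1$.

However, $e$ dominates no ranking with $y(2)=1$, and $\tau$ dominates none with $y(2)\neq1$. If $2\notin\{i_1,i_2\}$, any two ranks outside $\{1,i_1,i_2\}$ are therefore retained, and they give the value 0 in (1). If $2\in\{i_1,i_2\}$, any pair with $j_1=1$ is retained, and it gives at least $k-2$. Hence $\mathcal I^w=\emptyset$, even when all of $\mathcal Y$ is used for filtering.

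## 4. Exact inference by optimisation

The algorithm maintains a non-empty list $S$ of pairwise inequivalent maximal rankings. A ranking is *known* if it is equivalent to a member of $S$, and *unknown* otherwise. Put $\mu(c)=\min_{x\in S}c(x)$.

A *witness* is a pair $(c,y)$ with $c\in\mathcal B$, $y$ unknown and $c(y)\le\mu(c)$. We then call $c$ *revealing*. The next result uses Lawler's partitioning technique [10] and is proved in Appendix C.

**Proposition 3.** *A revealing matrix exists if and only if some maximal ranking is unknown. By solving at most $k|S|$ assignment problems, one can decide whether a given $c\in\mathcal B$ is revealing and, if so, find an unknown maximal ranking.*

The difficulty is to find a revealing matrix, since these matrices do not form a convex set. We will build a short list of candidates, each from four members of $S$.

Let $G$ be a union of rankings, one of which is $x$. Let $\Gamma(x,G)$ be the digraph on the labels with an arc $i\to i'$ whenever $i\ne i'$ and $(i,x(i'))\in G$. The rankings contained in $G$ are obtained from $x$ by exchanging ranks along vertex-disjoint cycles of this digraph. Every arc lies on a cycle, so no arc joins two different strong components. We simply call these components.

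Take $T=(x_0,x_1,x_2,x_3)\in S^4$, with repetitions allowed. Let $G(T)$ be the union of all rankings equivalent to a member of $T$, and define

$$\Gamma(T)=\Gamma(x_0,G(T)),\qquad M=\bigcup_{t=1}^3\Delta(x_0,x_t),$$

$$\mathcal B_T=\{c\in\mathcal B\mid c(x_0)=c(x_1)=c(x_2)=c(x_3)\le c(x)\text{ for all }x\in S\}.$$

For all $u,v$ in a common component of $\Gamma(T)$, fix a simple path from $u$ to $v$, with no arc if $u=v$.

A *route* for $T$ is a map $\rho:K\to K$ obtained from $x_0$ as follows. In each component of $\Gamma(T)$ that meets $M$, either change nothing, or choose labels $u,v$ of the component and a rank $j\in K$. In the second case $v$ takes rank $j$, and each other label on the fixed path from $u$ to $v$ takes the rank that $x_0$ gives to its successor. A route need not be a ranking.

For $d\in\mathcal B$ and $W\subseteq K$, let $d^W$ be obtained from $d$ by replacing each row $i\in W$ by the worst row for $x_0(i)$. When $\mathcal B_T\ne\emptyset$, the *trial* $(T,\rho)$ has three steps.

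1. Let $\mathcal B_{T,\rho}$ be the set of minimisers on $\mathcal B_T$ of
$$\varphi(c)=\sum_{i\in M}\big(c_{i,\rho(i)}-c_{i,x_0(i)}\big).$$
2. For each $x\in S$, test whether $c(x)=c(x_0)$ for some $c\in\mathcal B_{T,\rho}$. If so, mark the labels of $\Delta(x_0,x)$. Let $U$ be the set of unmarked labels. Note that $U\cap M=\emptyset$.
3. Take any vertex $d$ of $\mathcal B_{T,\rho}$ and return $d^U$.

A trial requires $O(|S|)$ linear programs. The following result, proved in Appendix D, is the core of the method.

**Proposition 4.** *If some maximal ranking is unknown, then some trial returns a revealing matrix. Moreover, if $G(T)$ contains an unknown ranking, then every trial based on $T$ does so.*

The idea is that known rankings which tie for some costs make all moves inside a component free. A new ranking then needs to cross each component only once, and a route guesses these crossings. For a well-chosen witness, all the other rows that matter can be made as bad as possible for $x_0$ at the same time.

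> **Algorithm 1: Exact computation of the maximal classes**
>
> **Input:** polytopes $\mathcal P_i$, loss $D$
> **Output:** one ranking from each class of $\mathcal Y$
>
> 1. Compute $\mathcal B$. Set $S=\{x\}$, where $x$ is optimal for some vertex of $\mathcal B$.
> 2. For each $T\in S^4$ with $\mathcal B_T\ne\emptyset$, generate the routes $\rho$ one at a time. Run the trial $(T,\rho)$ and test its output with Proposition 3.
> 3. As soon as an unknown maximal ranking is found, add it to $S$ and restart step 2.
> 4. If no trial succeeds, return $S$.

**Example 2.** Start from $S=\{e\}$ in Example 1. There is a single trial, with $M=\emptyset$ and $U=K$. It returns the costs corresponding to $\theta=-k$, which reveal $\tau$. No further trial succeeds, and we obtain all $\binom k2-1$ comparisons.

We can now state the main result. Its proof is in Appendix E.

**Proposition 5.** *For any rational polytopes $\mathcal P_i$ and any rational loss $D$, one ranking from each class of $\mathcal Y$, the partial order $\mathcal I$ and all the sets $\mathcal R_i$ can be computed exactly in time*

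$$k^{3r}(NL)^{O(1)}\ \le\ k^{3\log_2N}(NL)^{O(1)}.$$

*The members of $\mathcal Y$ can then be listed with polynomial delay. Furthermore, for every $s\ge1$, within time $k^{3\log_2s}(sL)^{O(1)}$ the computation has either finished or found more than $s$ inequivalent maximal rankings.*

Neither $N$ nor $r$ has to be known in advance. If polynomial time is required, one can fix $s$ and return $\mathcal I^w$ whenever more than $s$ classes are found. The resulting prediction always lies between $\mathcal I^w$ and $\mathcal I$, and it equals $\mathcal I$ whenever $N\le s$. The choice $s=1$ already covers the exactness guarantee of [6, Proposition 4].

## 5. Limits of cautious inference

### 5.1. Hard instances with few maximal rankings

NP-hardness alone does not tell us whether Proposition 5 can be improved, since hard instances may have very many maximal rankings. We need a reduction that controls their number.

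A *binary constraint problem* has variables with values in $\{1,\dots,n\}$ and $m$ constraints. Each constraint lists the allowed pairs of values of two variables. The next result is proved in Appendix F.

**Proposition 6.** *Given such a problem and an integer $\omega\ge2$, one can build in time $(mn\omega)^{O(1)}$ an instance with loss $D_1$ and probability intervals. It has $\omega$ distinguished labels and $k_0=O(mn)$ others, where $k_0$ does not depend on $\omega$, and it satisfies the following.*

1. *If the constraints are unsatisfiable, then $|\mathcal Y|\le25^m$ and each distinguished label has a single possible rank.*
2. *If they are satisfiable, then two maximal rankings put the distinguished labels in opposite orders.*

### 5.2. Lower bounds

Fix $\varepsilon\in(0,1]$. An *$\varepsilon$-predictor* is an algorithm that, on every instance with loss $D_1$ and probability intervals, returns a set $\mathcal I'\subseteq\mathcal I$ with $|\mathcal I'|\ge|\mathcal I|/k^{1-\varepsilon}$. Exact algorithms are 1-predictors. The following bounds are proved in Appendix G.

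**Proposition 7.**

1. *If an $\varepsilon$-predictor runs in time $L^{O(1)}$, then P = NP.*
2. *If one runs in time $f(|\mathcal Y|)L^{O(1)}$ for a computable function $f$, then FPT = W[1].*
3. *If one runs in time $2^{O((\log(|\mathcal Y|L))^{2-\delta})}$ for some $\delta\in(0,1)$, then 3-colourability of graphs with $n$ vertices and edges in total can be decided in time $2^{O(n^{1-\delta/3})}$.*

*The same holds for algorithms that compute the sets $\mathcal R_i$ or list $\mathcal Y$.*

The bound of Proposition 5 is $2^{O((\log(NL))^2)}$. By item 3, the exponent 2 cannot be lowered unless 3-colourability has an algorithm of time $2^{O(n^{1-\gamma})}$ for some $\gamma>0$. Hypotheses excluding such running times are studied in [13]. We do not use the exponential time hypothesis.

## 6. Conclusion

With label-wise polytopes and a label-wise loss, the maximal rankings, their common comparisons and the possible ranks can all be computed exactly in output-quasi-polynomial time. For the footrule with probability intervals, this cannot be made output-polynomial unless FPT = W[1].

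Our results are worst-case bounds, and we have not tested the algorithm on data. A practical version would have to prune the quadruples and the routes. Another question is to list the rankings that are optimal for some matrix of $\mathcal C$ itself. Our proof does not cover this problem, because $\mathcal C_i$ need not contain worst rows.

## Appendix A. Proof of Proposition 1

We have $h_i(a,a)=0$ and $h_i(a,b')\le h_i(a,b)+h_i(b,b')$. Hence both rows

$$b\mapsto h_i(a,b)\qquad\text{and}\qquad b\mapsto-h_i(b,a)$$

belong to $\mathcal B_i$ once their first entry is subtracted from all entries. On $\mathcal B_i$ we have $-h_i(b,a)\le c_{ib}-c_{ia}\le h_i(a,b)$. The first row attains all these upper bounds, and the second attains all the lower bounds. This proves item 1. It also shows that $c_{ib}-c_{ia}$ has the same range on $\mathcal B_i$ as on $\mathcal C_i$, which gives item 3.

Since both sets are products, $c(z)-c(y)$ has the same range on $\mathcal B$ as on $\mathcal C$, namely

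$$\Big[-\sum_i h_i(z(i),y(i)),\ \sum_i h_i(y(i),z(i))\Big].$$

A ranking that is optimal somewhere in $\mathcal B$ is therefore maximal. Conversely, if $y$ is maximal, the right endpoint is non-negative for every $z$. The matrix with rows $b\mapsto h_i(y(i),b)$, normalised as above, attains this endpoint for all $z$. So $y$ is optimal for this matrix, which proves item 2.

The interval is a single point exactly when the two rankings have the same type. In particular, equivalent rankings have the same type. If $x$ is maximal and $z$ has its type, the constant $c(z)-c(x)$ is non-negative, and it is zero exactly when $z$ is equivalent to $x$. This proves item 4. □

## Appendix B. Proof of Proposition 2

Let $H\ge1$ bound the absolute values of all entries, for all values of the parameters, and put $\eta=1/(4kH)$. For a prescribed row $g$, define $f(0)=0$, $f(k)=1$ and

$$f(t)=t/k+\eta(g_{t+1}-g_t)\qquad(1\le t<k).$$

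The numbers $p_t=f(t)-f(t-1)$ sum to 1 and are at least $1/k-4\eta H=0$. Their footrule costs satisfy $c_{t+1}-c_t=2f(t)-1$. Thus $c_j$ equals $2\eta g_j$, plus a term depending only on $j$, plus a constant depending only on the row. The last two terms cancel in every difference between rankings.

When $\theta_i$ varies, at most one value $f(\ell)$ changes. Only $p_\ell$ and $p_{\ell+1}$ then vary, and their sum is fixed. This set of distributions is exactly described by bounds on the individual probabilities. □

## Appendix C. Proof of Proposition 3

Call a type *new* if no member of $S$ has it. By Proposition 1(4), a ranking of new type is unknown. Any other ranking costs at least $\mu(c)$, and strictly more if it is unknown. So $c$ is revealing exactly when a cheapest ranking of new type costs at most $\mu(c)$. That ranking is then optimal for $c$, hence maximal. Conversely, an unknown maximal ranking is optimal for some $c\in\mathcal B$, and this $c$ is revealing.

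To find a cheapest ranking of new type, solve one assignment problem for each $x\in S$ and $i\in K$, with the following restrictions:

- $y(i')\sim_{i'}x(i')$ for all $i'<i$;
- $y(i)\not\sim_i z(i)$ for each $z\in S$ such that $\Delta(x,z)$ contains no label smaller than $i$.

These restrictions only forbid label–rank pairs. Every feasible ranking has a new type. Conversely, let $y$ have a new type, and choose $x\in S$ maximising $i=\min\Delta(x,y)$. Then $y$ is feasible for $(x,i)$. □

## Appendix D. Proof of Proposition 4

For $c\in\mathcal B$, let $F(c)$ be the set of known rankings of cost $\mu(c)$.

**Step 1: the output of a trial lies in $\mathcal B_{T,\rho}$.**

Put $d_\theta=(1-\theta)d+\theta d^U\in\mathcal B$. Let $\theta^*$ be the largest $\theta\in[0,1]$ with $d_\theta\in\mathcal B_{T,\rho}$. Since $U\cap M=\emptyset$, neither $\varphi(d_\theta)$ nor the differences $d_\theta(x_t)-d_\theta(x_0)$ depend on $\theta$.

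Consider a constraint $d_\theta(x_0)\le d_\theta(x)$ with $x\in S$. If it is tight at $\theta^*$, the labels of $\Delta(x_0,x)$ are marked, so it is tight for all $\theta$. Otherwise it remains true near $\theta^*$. Hence $\theta^*=1$.

**Step 2: rankings contained in $G(T)$.**

Let $c\in\mathcal B_T$. We claim that either every ranking in $G(T)$ costs $\mu(c)$, or one of them costs less.

Let $X$ be the average of the permutation matrices of all rankings equivalent to a member of $T$. It has support $G(T)$ and cost $\mu(c)$. Let $y\subseteq G(T)$ be a ranking with matrix $X_y$. For small $\eta>0$, the matrix $(X-\eta X_y)/(1-\eta)$ is doubly stochastic. By Birkhoff's theorem, it is a convex combination of rankings in $G(T)$. If $c(y)>\mu(c)$, one of these costs less than $\mu(c)$. This proves the claim.

A ranking cheaper than $\mu(c)$ is unknown. So if $G(T)$ contains an unknown ranking, every $c\in\mathcal B_T$ is revealing. With Step 1, this proves the second assertion of the proposition.

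Every $T$ has at least one route, namely $x_0$. We may therefore assume from now on that $G(T)$ contains only known rankings whenever $\mathcal B_T\ne\emptyset$. Applying the claim to the representatives in $S$ of four members of $F(c)$ gives, for every $c\in\mathcal B$:

$$\text{a ranking contained in the union of four members of }F(c)\text{ belongs to }F(c). \tag{D.1}$$

**Step 3: every ranking contained in the union of all members of $F(c)$ belongs to $F(c)$.**

We first note a covering property. *For a simple path $P$ in any digraph $\Gamma(x,G)$, there are two rankings in $G$ that together use all arcs of $P$ and move only labels of its component.*

Indeed, take a simple path $P'$ from the end of $P$ back to its start. In the multigraph $P+P'$, each vertex has equal in-degree and out-degree, at most two. Add loops until all in-degrees and out-degrees equal two. The bipartite multigraph joining tails to heads is then 2-regular, so it splits into two perfect matchings. These give the two rankings, a loop meaning that the label keeps its rank in $x$.

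Now let $G$ be the union of the members of $F(c)$. Disjoint exchanges can be made one after another, so it is enough to treat a ranking $y\subseteq G$ obtained from some $x\in F(c)$ along a single cycle $e_1,\dots,e_n$.

We show by induction on $q<n$ that two members $z,z'$ of $F(c)$ together use $e_1,\dots,e_q$. For $q=0$, take $z=z'=x$. Given $z,z'$, choose $z''\in F(c)$ using $e_{q+1}$, and put $G'=x\cup z\cup z'\cup z''$. By (D.1), every ranking in $G'$ belongs to $F(c)$. If $q+1<n$, the covering property in $\Gamma(x,G')$ continues the induction. If $q+1=n$, then $y\subseteq G'$, so $y\in F(c)$.

**Step 4: choice of a witness, a quadruple and a route.**

For a witness $(c,y)$ and any $x\in F(c)$, put

$$V(c)=\bigcup_{z\in F(c)}\Delta(x,z),\qquad Q(c,y)=\Delta(x,y)\setminus V(c).$$

Neither set depends on the choice of $x$. By Proposition 3 a witness exists. Choose one, $(c,y^0)$, for which $|Q(c,y^0)|$ is smallest. Fix $x_0\in S\cap F(c)$, let $G$ be the union of the members of $F(c)$, and put $\Gamma=\Gamma(x_0,G)$.

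Give every pair $i\to i'$ the length $c_{i,x_0(i')}-c_{i,x_0(i)}$. By Step 3, all cycles of $\Gamma$ have length zero. As every arc lies within a strong component, there are numbers $\pi_i$ such that each arc $i\to i'$ of $\Gamma$ has length $\pi_{i'}-\pi_i$. Subtract $\pi_{i'}-\pi_i$ from the length of every pair $i\to i'$. This preserves the lengths of cycles and gives length zero to all arcs of $\Gamma$.

Consider the arcs of the exchanges leading from $x_0$ to $y^0$ that are not in $\Gamma$. There is at least one, by Step 3, since $y^0$ is unknown. Their total length is $c(y^0)-c(x_0)\le0$. After each component of $\Gamma$ is contracted to a vertex, they form a multigraph with equal in-degree and out-degree everywhere. This multigraph splits into simple cycles, possibly loops, and one of them, $Z_0$, has length at most zero. For each component $A$ visited by $Z_0$, let $u_A$ be the label at which it enters and $v_A$ the label from which it leaves.

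We build three rankings in $G$.

- In each visited $A$, apply the covering property to a path from $u_A$ to $v_A$. The components are disjoint, so these exchanges combine into two rankings $z_1,z_2$ that together cover all the paths.
- In each visited $A$ with $v_A\in V(c)$, choose $z\in F(c)$ with $v_A\in\Delta(x_0,z)$. Its exchange cycle through $v_A$ lies in $A$. These cycles combine into a ranking $z_3$.

By Step 3, $z_1,z_2,z_3\in F(c)$. Let $x_1,x_2,x_3$ be their representatives in $S$, and put $T=(x_0,x_1,x_2,x_3)$. Then

$$c\in\mathcal B_T,\qquad G(T)\subseteq G,\qquad M\subseteq V(c).$$

For each visited $A$, the labels $u_A,v_A$ lie in one component of $\Gamma(T)$, and the fixed path between them stays in $A$. These fixed paths and the arcs of $Z_0$ form a simple cycle of length at most zero. Let $y$ be obtained from $x_0$ along this cycle, and put $Q=Q(c,y)$. We check three properties.

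*(a) The pair $(c,y)$ is a witness, and $|Q|$ is smallest possible.* We have $c(y)\le\mu(c)$ and $y\not\subseteq G$, so $y$ is unknown. If $i\in Q$, then $(i,y(i))\notin G$. The arc leaving $i$ thus belongs to $Z_0$, and $y(i)=y^0(i)$. Hence $Q\subseteq Q(c,y^0)$.

*(b) We have $\Delta(x_0,y)\subseteq M\cup Q$ and $M\cap Q=\emptyset$.* The second statement follows from $M\subseteq V(c)$. For the first, let $i\in\Delta(x_0,y)\cap V(c)$. If $i$ is some $v_A$, then $i\in\Delta(x_0,z_3)=\Delta(x_0,x_3)$. Otherwise $(i,y(i))\in G(T)$, so $y(i)\sim_i x_t(i)$ for some $t$. In both cases $i\in M$.

*(c) The ranking $y$ agrees on $M$ with some route $\rho$ for $T$.* Each component of $\Gamma(T)$ lies in one component $A$ of $\Gamma$. Either it contains no label moved by $y$, or it contains the whole fixed path from $u_A$ to $v_A$ and no other moved label. In the second case, if it meets $M$, make the choice $(u_A,v_A,y(v_A))$.

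**Step 5: the trial $(T,\rho)$ succeeds.**

For all $d\in\mathcal B_{T,\rho}$ and all $W$ with $Q\subseteq W\subseteq K\setminus M$, we have

$$d^W(y)-d^W(x_0)\le c(y)-c(x_0)\le0. \tag{D.2}$$

To see this, split both differences by labels. By (c), the labels of $M$ contribute $\varphi(d)$ on the left and $\varphi(c)\ge\varphi(d)$ on the right. Each label of $Q$ contributes its least possible value on the left. By (b), every other label contributes the same amount to both.

We claim that $Q\subseteq U$. Suppose not, and let

$$S_1=\{z\in S\mid\Delta(x_0,z)\cap Q\neq\emptyset\}.$$

Since a label of $Q$ is marked, there are $x\in S_1$ and $d\in\mathcal B_{T,\rho}$ with $d(x)=d(x_0)$. Put $c_\theta=(1-\theta)c+\theta d^Q$ for $\theta\in[0,1]$. For $z\in S\setminus S_1$, Proposition 1(3) gives

$$c_\theta(z)-c_\theta(x_0)=(1-\theta)\big(c(z)-c(x_0)\big)+\theta\big(d(z)-d(x_0)\big)\ge0.$$

The members of $T$ lie outside $S_1$ by (b), and equality holds for them.

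Consider the continuous function $\psi(\theta)=\min_{z\in S_1}(c_\theta(z)-c_\theta(x_0))$. Since $Q\cap V(c)=\emptyset$, no member of $S_1$ belongs to $F(c)$, so $\psi(0)>0$. By the definition of worst rows,

$$\psi(1)\le d^Q(x)-d^Q(x_0)\le d(x)-d(x_0)=0.$$

Choose $\theta$ with $\psi(\theta)=0$. Then $\mu(c_\theta)=c_\theta(x_0)$, and $F(c_\theta)$ contains the members of $T$ and a member of $S_1$. Thus $V(c_\theta)$ contains $M$ and meets $Q$. By (D.2) with $W=Q$ and linearity, $(c_\theta,y)$ is a witness. By (b), $Q(c_\theta,y)$ is a proper subset of $Q$. This contradicts (a) and proves the claim.

We may now take $W=U$ in (D.2), with the vertex $d$ chosen by the trial. Using Step 1, we obtain $d^U(y)\le d^U(x_0)=\mu(d^U)$. So $d^U$ is revealing. □

## Appendix E. Proof of Proposition 5

By Propositions 1 and 3, the list $S$ always consists of pairwise inequivalent maximal rankings. By Proposition 4, the algorithm stops only when every maximal ranking is known. It therefore executes step 2 exactly $N$ times.

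Given $x\in S$, one assignment problem decides whether a partial ranking extends to a member of the class of $x$. Indeed, fix any $c\in\mathcal B$, impose the partial ranking and the type of $x$, and compare the optimum with $c(x)$. This is correct by Proposition 1(4). We call it the extension test. It shows in particular that $G(T)$ is computable in polynomial time.

Consider an execution of step 2 with $|S|=s$, and a quadruple $T$ with $\mathcal B_T\ne\emptyset$. If $G(T)$ contains an unknown ranking, the first trial succeeds. Otherwise, let $q$ be the number of components of $\Gamma(T)$ that meet $M$. Each of them contains a label $i$ of some $\Delta(x_0,x_t)$, and hence the exchange cycle of $x_t$ through $i$. The $2^q$ combinations of these cycles lie in $G(T)$, so they are known. Their types are distinct. Hence $q\le r$ and $2^q\le s$, and the number of routes is at most

$$(k^3+1)^q\le s\,k^{3\min(r,\log_2s)}.$$

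There are $s^4$ quadruples. Every linear program and assignment problem in a trial and its test is built from the input and from $S$, and has bit size $(sL)^{O(1)}$. Summing over the successive sizes of $S$ gives both time bounds for Algorithm 1.

Once $S$ is complete, extension tests with one prescribed rank give the sets $\mathcal R_i$, and tests with two prescribed ranks give $\mathcal I$. Finally, each class can be listed with polynomial delay by fixing ranks label by label, using the test to avoid empty branches. □

## Appendix F. Proof of Proposition 6

**A cyclic form of the constraints.** Put $B=n+1$, and arrange $p=4m$ positions in a cycle. A constraint on variables $\xi,\xi'$ receives four consecutive positions, intended to hold the values $\xi,B-\xi,\xi',B-\xi'$.

Between positions $g$ and $g+1$ we impose a relation $R_g\subseteq\{1,\dots,n\}^2$. In each block, the first and third relations say that the two values sum to $B$. The second consists of the pairs $(B-t,t')$ such that $(t,t')$ is allowed by the constraint. The fourth contains all pairs. In particular, $R_p$ contains all pairs.

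Each occurrence of a variable thus owns two positions. Order the occurrences of each variable cyclically, and pair the first position of each occurrence with the second position of the next. Every position $g$ gets one partner $\bar g\ne g$. The constraints are satisfiable if and only if there are integers $t_g$ with

$$(t_g,t_{g+1})\in R_g\quad\text{and}\quad t_g+t_{\bar g}\le B\qquad\text{for all }g. \tag{F.1}$$

Indeed, the inequalities say that each occurrence of a variable has a value at most that of the next, so all these values are equal.

**A digraph with uncertain costs.** For each $g$, take a directed path through vertices $(g,-B),\dots,(g,B)$. We call it a *spine*, and we call $(g,0)$ *hub $g$*. The spine arcs have independent costs in $[-1,0]$. Add the following arcs of fixed cost:

- a *return* $(g,B)\to(g,-B)$, of cost $B$;
- a *check* $(g,0)\to(\bar g,-B)$, of cost $B/2+1/4$;
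- for each $(t,t')\in R_g$, a *link* $(g,B-t)\to(g+1,-t')$, of cost $B-t/2+t'/2$.

A *packing* is a family of vertex-disjoint cycles, possibly empty. Every cycle splits into *segments* from hub to hub, each containing exactly one return, check or link.

Fix the costs. Let $-a_g$ and $-b_g$ be the total costs of the halves of spine $g$ before and after its hub. Put

$$\alpha_g=B-a_g-b_g,\qquad \beta_g=\beta_{\bar g}=\tfrac12\big(B+\tfrac12-a_g-a_{\bar g}\big).$$

Add $(a_{g'}-a_g)/2$ to the cost of each segment from hub $g$ to hub $g'$. This does not change the cost of any packing. A return segment now costs $\alpha_g$, and a check segment costs $\beta_g$.

The two spine parts of a link segment cost at least $-\min(B-t,b_g)$ and $-\min(t',a_{g+1})$. Since $2\min(u,v)=u+v-|u-v|$, its modified cost is at least

$$\tfrac12\alpha_g+\tfrac12|B-t-b_g|+\tfrac12|t'-a_{g+1}|. \tag{F.2}$$

A packing without links makes one of five independent choices for each pair $\{g,\bar g\}$. It takes a subset of the two return cycles, or the cycle formed by the two check segments. There are thus $5^{p/2}=25^m$ such packings. The best choice for the pair costs

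$$\nu_g=\min\{2\beta_g,\ \min(0,\alpha_g)+\min(0,\alpha_{\bar g})\}.$$

**An optimal packing with a link gives a solution of (F.1).** In any packing, charge each segment to the hub it leaves. We claim that each pair $\{g,\bar g\}$ is charged at least $\nu_g$, even without the absolute values in (F.2).

1. If both hubs are left by checks, the charge is $2\beta_g$.
2. If neither is, hub $g$ is charged $0$, $\alpha_g$, or at least $\alpha_g/2$. This is at least $\min(0,\alpha_g)$, and likewise for $\bar g$.
3. Suppose that only hub $g$ is left by a check. A return segment is a whole cycle, so hub $\bar g$ must be left by a link and hub $g$ must be entered by a link. The charge is at least $\beta_g+\alpha_{\bar g}/2$. This is the average of $2\beta_g$ and $\alpha_{\bar g}$, both of which are at least $\nu_g$.

A packing without links attains all these bounds simultaneously. In an optimal packing, all the inequalities above are therefore equalities. In particular, every link used satisfies $b_g=B-t$ and $a_{g+1}=t'$.

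In case 3, this makes $a_g$ and $b_{\bar g}$ integers. Equality also requires $2\beta_g=\alpha_{\bar g}$, that is, $a_g-b_{\bar g}=1/2$. So case 3 does not occur.

It follows that a hub entered by a link is also left by a link. If the optimal packing uses a link, all $p$ hubs are thus left by links. Equality in case 2 gives $\alpha_g/2=\min(0,\alpha_g)$, so $\alpha_g=0$. It also gives $\nu_g=0$, so $\beta_g\ge0$. The link leaving spine $g$ then has $(t,t')=(a_g,a_{g+1})$. The $a_g$ are integers with $a_g+a_{\bar g}\le B+1/2$, so they satisfy (F.1).

**A solution of (F.1) gives an optimal packing with links.** Given $(t_g)$, give cost $-1$ to the spine arcs between $(g,-t_g)$ and $(g,B-t_g)$, and cost 0 to the others. Then $a_g=t_g$, $\alpha_g=0$ and $\beta_g>0$. All segments have non-negative modified cost. The cycle using the $p$ links $(t_g,t_{g+1})$ has cost zero, so it is an optimal packing.

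**From packings to rankings.** Add a path $w_1\to\dots\to w_{\omega+1}$ with arcs of cost zero. Replace the links from spine $p$ to spine 1 by arcs $(p,B-t)\to w_1$ of cost $B-t/2$ and arcs $w_{\omega+1}\to(1,-t')$ of cost $t'/2$, for $1\le t,t'\le n$. The relation $R_p$ contains all pairs, and a packing uses at most one of the replaced links. So packings and their costs are preserved.

Also subdivide each spine arc, giving cost zero to the first half and the uncertain cost to the second. Each uncertain arc is now the only arc leaving its tail.

Number the vertices $1,\dots,k$ so that the $w_t$ appear in increasing order of $\kappa_t=(-1)^tt$. The vertices serve both as labels and as ranks. The distinguished labels are $w_1,\dots,w_\omega$, so $k_0=p(4B+1)+1$.

Set $c_{ii}=0$. For an arc $i\to j$, let $c_{ij}$ be its cost if that is fixed, and 0 otherwise. Set all remaining entries to $k+1$. Then, for each uncertain arc $i\to j$, add $\theta_i\in[-1,0]$ to all entries of row $i$ strictly on the same side of column $i$ as $j$. Proposition 2 realises these costs by probability intervals.

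A ranking that moves a label along a non-arc costs at least $k-(k-1)>0$, so it is dominated by the identity. The other rankings are exactly the packings, with the same costs. Hence a packing that is optimal for some costs is maximal. Conversely, let $y$ be a maximal packing, and give cost $-1$ to its uncertain arcs and 0 to the other uncertain arcs. This maximises $c(z)-c(y)$ for all packings $z$ at once, so $y$ is optimal for these costs.

If the constraints are unsatisfiable, no maximal ranking uses a link. Thus $|\mathcal Y|\le25^m$, and the distinguished labels never move.

Suppose that they are satisfiable. The identity is maximal, since it is optimal when all $\theta_i=0$. Another maximal ranking sends each $w_t$, $t\le\omega$, to the rank of $w_{t+1}$. As $\kappa_{t+1}=-\kappa_t-\operatorname{sign}(\kappa_t)$ is a decreasing function of $\kappa_t$, this ranking reverses the order of the distinguished labels. □

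## Appendix G. Proof of Proposition 7

Apply Proposition 6 with $\omega=(10k_0)^{\lceil1/\varepsilon\rceil}$. The instance has size $L=(mn)^{O(1)}$. If the constraints are unsatisfiable, an $\varepsilon$-predictor returns at least

$$\binom{\omega}{2}\Big/k^{1-\varepsilon}\ \ge\ k^{1+\varepsilon}/9\ >\ k_0k$$

pairs. At most $k_0k$ pairs of $\mathcal I$ involve an undistinguished label, so the output compares two distinguished labels. If the constraints are satisfiable, the output cannot do so.

Run the predictor for the largest time that its bound allows when $|\mathcal Y|\le25^m$. Answer "unsatisfiable" exactly when it stops within this time and compares two distinguished labels. This decides the constraint problem. Given instead the sets $\mathcal R_i$ or the list $\mathcal Y$, we check whether every distinguished label has a single possible rank.

*Item 1.* Graph 3-colouring is a binary constraint problem, and it would be solved in polynomial time.

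*Item 2.* Finding a clique of size $q$ in a graph with $n$ vertices is a binary constraint problem with $\binom q2$ constraints. It would be solved in time $f'(q)n^{O(1)}$ for a computable $f'$. This problem is W[1]-complete [7].

*Item 3.* We use the compression method of Marx [11], in the form given by [8, Theorems 3.1 and 4.1]. Take a graph with $n$ vertices and edges in total, and an even integer $q$ with $6\le q\le n$. One can compute a binary constraint problem that is satisfiable exactly when the graph is 3-colourable, with at most $3q/2$ constraints and $3^d$ values, where $d=O((1+n/q)\log q)$. The computation takes time $n^{O(1)}3^{O(d)}$.

Choose $q=\Theta(\sqrt n)$. The resulting ranking instance satisfies $\log(25^mL)=O(\sqrt n\log n)$. The whole procedure therefore takes time

$$2^{O((\sqrt n\log n)^{2-\delta})}\le 2^{O(n^{1-\delta/3})}.\qquad\square$$

## References

[1] L. Adam, A. Van Camp, S. Destercke, and B. Quost. Inferring from an imprecise Plackett–Luce model: application to label ranking. *Fuzzy Sets and Systems*, 2024.

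[2] F. Bökler, M. Ehrgott, C. Morris, and P. Mutzel. Output-sensitive complexity of multiobjective combinatorial optimization. arXiv:1610.07204, 2016.

[3] Y.-C. Carranza-Alarcón, S. Messoudi, and S. Destercke. Cautious label-wise ranking with constraint satisfaction. In *IPMU*, 2020.

[4] W. Cheng, S. Henzgen, and E. Hüllermeier. Labelwise versus pairwise decomposition in label ranking. In *Workshop on Knowledge Discovery, Data Mining and Machine Learning*, 2013.

[5] W. Cheng, M. Rademaker, B. De Baets, and E. Hüllermeier. Predicting partial orders: ranking with abstention. In *ECML/PKDD*, pages 215–230, 2010.

[6] S. Destercke, M.-H. Masson, and M. Poss. Cautious label ranking with label-wise decomposition. *European Journal of Operational Research*, 246(3):927–935, 2015.

[7] R. Downey and M. Fellows. Fixed-parameter tractability and completeness II: on completeness for W[1]. *Theoretical Computer Science*, 141:109–131, 1995.

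[8] Karthik C. S., D. Marx, M. Pilipczuk, and U. Souza. Conditional lower bounds for sparse parameterized 2-CSP: a streamlined proof. In *SOSA*, 2024. arXiv:2311.05913.

[9] A. Kasperski. *Discrete Optimization with Interval Data*. Springer, 2008.

[10] E. Lawler. A procedure for computing the K best solutions to discrete optimization problems and its application to the shortest path problem. *Management Science*, 18:401–405, 1972.

[11] D. Marx. Can you beat treewidth? *Theory of Computing*, 6:85–112, 2010.

[12] B. Masing, N. Lindner, and E. Bortoletto. Computing all shortest passenger routes with a tropical Dijkstra algorithm. arXiv:2412.14654, 2024.

[13] MIT Hardness Group, J. Brunner, E. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li, and J. Lynch. ETH is dead, long live SH. arXiv:2611.02650, 2026.

[14] R. Steuer. Algorithms for linear programming problems with interval objective function coefficients. *Mathematics of Operations Research*, 6:333–348, 1981.

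[15] M. Troffaes. Decision making under uncertainty using imprecise probabilities. *International Journal of Approximate Reasoning*, 45:17–29, 2007.

[16] T.-A. Vu, S. Afifi, E. Lefèvre, and F. Pichon. Optimization problems with evidential linear objective. *International Journal of Approximate Reasoning*, 2023.
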